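# The Erdmann condition in the stratified nonsmooth maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clarke and de Pinho proved a nonsmooth maximum principle that combines the Euler adjoint equation with the Weierstrass condition, for local minima of a prescribed radius. We show, under weaker hypotheses, that the costate can be chosen to satisfy the Erdmann condition as well, written with an approximate derivative. The new condition holds almost everywhere on countably many prescribed disjoint measurable sets of times, on each of which the control set is constant and the dynamics agree with a function locally Lipschitz in all its variables. For an autonomous problem, the Hamiltonian therefore has approximate derivative zero almost everywhere, although it need not be constant on any interval. A piecewise linear example shows that, with the limiting transversality condition, Clarke's original adjoint equation cannot in general be added to the Euler form.

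**Keywords:** optimal control, maximum principle, Erdmann condition, weak local minimum, nonsmooth analysis.

## 1. Introduction

### The classical conditions

We study the Mayer problem (P): minimize $\ell(x(a),x(b))$ subject to

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad (x(a),x(b))\in S.$$

The state $x$ is an arc (an absolutely continuous function) in $\mathbb R^n$, and the control $u$ is measurable with values in $\mathbb R^m$. Our standing assumptions are that $f$ is $\mathcal L\times\mathcal B$-measurable and locally Lipschitz in $(x,u)$ for each $t$, that $U$ has closed values and measurable graph, that $S$ is closed, and that $\ell$ is locally Lipschitz.

We write $\partial_L,N^L$ for limiting subdifferentials and normal cones, and $\partial_C,N^C$ for those of Clarke (see Clarke et al., 1998, or Vinter, 2000). Balls $B(x,r)$ are closed, and $I_V$ is the indicator function of $V$. We fix an admissible process $(x_*,u_*)$, and put $z_*=(x_*(a),x_*(b))$ and $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$.

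**Theorem 1** (Clarke, 1976). *Let $(x_*,u_*)$ be optimal among the admissible processes with states uniformly near $x_*$. Suppose that, for some $\epsilon>0$, almost every $t$ and every $u\in U(t)$, the map $f(t,\cdot,u)$ is Lipschitz of rank $k(t,u)$ on $B(x_*(t),\epsilon)$, where $k$ is measurable and $k(\cdot,u_*(\cdot))$ is summable. Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ such that*

$$\lambda_0+|p(t)|\ne0\quad\text{for all }t,\tag*{[NT]}$$

$$(p(a),-p(b))\in\lambda_0\partial_L\ell(z_*)+N^L_S(z_*),\tag*{[T]}$$

$$-p'(t)\in\partial_C H(t,\cdot,p(t),u_*(t))(x_*(t))\quad\text{a.e.},\tag*{[A]}$$

$$H(t,x_*(t),p(t),u)\le H(t,x_*(t),p(t),u_*(t))\quad\forall u\in U(t),\ \text{a.e.}\tag*{[W]}$$

### The Euler form under stratified hypotheses

**Definition 1.** Let $R:[a,b]\to(0,+\infty]$ be measurable. We call $(x_*,u_*)$ a **local minimum of radius $R$** if, for some $\epsilon>0$, no admissible process with

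$$\|x-x_*\|_\infty<\epsilon,\qquad \|x'-x_*'\|_1<\epsilon,\qquad |x'(t)-x_*'(t)|\le R(t)\ \text{ a.e.}$$

has lower cost. We denote by $[W_R]$ the condition [W] restricted to those $u\in U(t)$ for which $|f(t,x_*(t),u)-x_*'(t)|<R(t)$.

**Theorem 2** (Clarke and de Pinho, 2009, Theorem 4). *Let $(x_*,u_*)$ be a local minimum of radius $R$. Suppose there are $\epsilon,\eta>0$ and a summable $k$ such that, for almost every $t$, we have $R(t)\ge\eta k(t)$ and*

$$|f(t,x_2,u)-f(t,x_1,u)|\le k(t)|x_2-x_1|$$

*whenever $x_1,x_2\in B(x_*(t),\epsilon)$, $u\in U(t)$ and $|f(t,x_1,u)-x_*'(t)|\le R(t)$. Then some $(\lambda_0,p)$ satisfies* [NT], [T], $[W_R]$ *and*

$$(-p'(t),0)\in\partial_C\langle p(t),f(t,\cdot,\cdot)\rangle(x_*(t),u_*(t))-\{0\}\times N^C_{U(t)}(u_*(t))\quad\text{a.e.}\tag*{[EA]}$$

*If the hypotheses hold for radii $R_i\to+\infty$ a.e., then $[W_R]$ can be replaced by* [W].

The original statement allows equality in the constraint defining $[W_R]$. Bettiol, Boccia and Vinter (2013) and Guo and Ye (2016) observed that stratified conditions require the strict inequality. To see this here, take $f=u(1+|x|)$, $U=\{0,1\}$, $x(0)=0$, $\ell=-x(1)$ and $R\equiv1$. The null process has no competitor within the radius, its costate is $p\equiv1$, and the Weierstrass inequality fails at $u=1$.

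Theorem 2 rests on the stratified theory of Clarke (2005); see also Ioffe (2019). It was extended to mixed constraints by Clarke and de Pinho (2010), and Guo and Ye (2016) sharpened the adjoint equation to a partially convexified one. We do not consider mixed constraints here.

### The Erdmann condition

Besides those of Euler and Weierstrass, there is a third classical necessary condition. It concerns

$$h(t):=H(t,x_*(t),p(t),u_*(t)),$$

and for smooth data it reads $h'=H_t$. For Lipschitz data it is independent of the other conditions. Clarke and de Pinho (2009) mention it but leave it aside.

Nonsmooth versions can be found in Vinter (2000), Clarke (2005) and Bettiol and Mariconda (2019), and Palladino and Vinter (2015) treat data of bounded variation in time. The standard proof reparametrizes time, so it needs the reparametrized arcs to be among the competitors. For a finite radius they may not be: if $x_*'$ jumps by more than $R$, an arbitrarily small shift violates the constraint in Definition 1. Indeed, the usual conclusion is false. In Section 3 we exhibit a minimum of radius 1, for an autonomous problem, at which $h$ takes two different values on sets of positive measure in every interval.

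We shall prove that the differential form of the condition nevertheless survives. Let $h'_{ap}$ denote the approximate derivative of $h$. We use only the following property: if $h$ agrees a.e. on a measurable set $A$ with an arc $e$, then $h'_{ap}$ exists and equals $e'$ a.e. on $A$.

### A maximum principle with all three conditions

**Definition 2.** Hypothesis $(H_R)$ holds if there are $\epsilon>0$ and a summable $k$ such that, for almost every $t$:

(a) $f(t,\cdot,u_*(t))$ is Lipschitz of rank $k(t)$ on $B(x_*(t),\epsilon)$ and maps this ball into $B(x_*'(t),R(t))$;

(b) for some $\rho(t)>0$ and all $u\in U(t)\cap B(u_*(t),\rho(t))$, the map $f(t,\cdot,u)$ is Lipschitz of rank $k(t)$ on $B(x_*(t),\rho(t))$.

Part (a) is a relative of Clarke's tempered growth condition. The hypotheses of Theorem 2 imply $(H_R)$. Indeed, taking $x_1=x_*(t)$ gives $|f(t,x,u_*(t))-x_*'(t)|\le R(t)$ on $B(x_*(t),\min\{\epsilon,\eta\})$, and (a) follows on that ball. Part (b) follows from the continuity of $f(t,\cdot,\cdot)$.

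**Definition 3.** A **Lipschitz piece** is a triple $(T,g,V)$, where $T\subset[a,b]$ is measurable, $g:\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz, $V\subset\mathbb R^m$ is closed, and

$$f(t,\cdot,\cdot)=g(t,\cdot,\cdot),\qquad U(t)=V\qquad\text{for }t\in T.$$

The set $T$ need not contain an interval. An autonomous problem consists of a single piece. A system that switches among countably many autonomous modes, on any measurable schedule, consists of countably many.

For $q\in\mathbb R^n$ define

$$E(t,q)=\Big\{\xi:\ (\xi,0)\in\partial_L\big\{\langle -q,f(t,\cdot,\cdot)\rangle+I_{U(t)}\big\}(x_*(t),u_*(t))\Big\},$$

and, when $t$ belongs to a piece $(T,g,V)$,

$$D(t,q)=\Big\{(\beta,\xi):\ \xi\in E(t,q),\ \ (\beta,\xi,0)\in\partial_L\big\{\langle -q,g\rangle+I_V\big\}(t,x_*(t),u_*(t))\Big\}.$$

The indicators act on the variable $u$.

**Theorem 3.** *Let $(x_*,u_*)$ be a local minimum of radius $R$, and assume $(H_R)$. Fix an at most countable family of pairwise disjoint Lipschitz pieces. Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ satisfying* [NT], [T], $[W_R]$ *and the Euler inclusion*

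$$p'(t)\in\operatorname{co}E(t,p(t))\quad\text{a.e. on }[a,b],\tag*{[E]}$$

*and such that, almost everywhere on each piece, $h$ is approximately differentiable and satisfies the Erdmann condition*

$$(-h'_{ap}(t),\,p'(t))\in\operatorname{co}D(t,p(t)).\tag*{[ER]}$$

*In particular, $h'_{ap}=0$ a.e. on each piece whose function $g$ is independent of $t$.*

*If the hypotheses hold for radii $R_i\to+\infty$ a.e., with parameters depending on $i$, then $[W_R]$ can be replaced by* [W].

By the sum rule, [E] implies the partially convexified inclusion of Guo and Ye for problem (P), and hence [EA]. Thus Theorem 3 contains Theorem 2 and its later sharpening. The new conclusion is [ER], with the same costate.

Suppose that $[a,b]$ is a single piece, $u_*$ is bounded, and [W] holds. Then $h$ agrees a.e. with the arc $t\mapsto\max\{\langle p(t),g(t,x_*(t),u)\rangle:u\in V,\ |u|\le\|u_*\|_\infty\}$. In this case we recover the classical condition, and $h$ is constant if the problem is autonomous. At the other extreme, the theorem applies to weak minima.

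**Corollary 1.** *Let $\Lambda$ be locally Lipschitz on $\mathbb R\times\mathbb R^n\times\mathbb R^n$. Let the Lipschitz arc $x_*$ be a $W^{1,\infty}$ local minimizer of $\int_a^b\Lambda(t,x,x')\,dt$ with fixed endpoints. Then there is an arc $p$ such that $h=\langle p,x_*'\rangle-\Lambda(t,x_*,x_*')$ satisfies*

$$(-h'_{ap}(t),p'(t),p(t))\in\partial_C\Lambda(t,x_*(t),x_*'(t))\quad\text{a.e.}$$

To obtain this, apply the theorem to $f=(u,\Lambda)$ with a small constant radius. The case $\lambda_0=0$ is excluded because $[W_R]$ would then force $p=0$.

One may ask whether [A] can be added as well. Clarke and de Pinho (2009, Section 3) point out that their results supply [A] or [EA], but not the two together. Our second example shows that this is unavoidable: [NT], [T], [A] and [EA] can be incompatible at a global minimum.

The proof of Theorem 3 uses the principle of Ekeland (1974) in the manner of Clarke (1976), the decoupling device of Clarke (1993), and the classical idea, familiar from the work of Dubovitskii and Milyutin, of treating the speed of time as a control. The new ingredient is to run a separate clock on each of finitely many measurable sets, and to stop it outside that set. Shifting the control along such a clock respects the radius constraint.

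## 2. Proof of Theorem 3

We may suppose that $k\ge1$ and, after modifying $\ell$ away from $z_*$, that $\ell$ is globally Lipschitz. Two facts will be used repeatedly.

*Stability.* For almost every $t$, the sets $E(t,q)$ and $D(t,q)$ are compact and locally bounded in $q$, and (b) gives $|\xi|\le k(t)|q|$ on $E(t,q)$. Suppose that

$$(\xi_i,\nu_i)\in\partial_L\{\langle -q_i,f(t,\cdot,\cdot)\rangle+I_{U(t)}\}(y_i,u_i),\qquad (\xi_i,\nu_i,q_i,y_i,u_i)\to(\xi,0,q,x_*(t),u_*(t)).$$

Then $\xi\in E(t,q)$. This holds because, by the sum rule, replacing $q_i$ by $q$ causes an error $O(|q_i-q|)$, and the subdifferential has closed graph. The analogous statement holds for $D$. In particular, both sets are upper semicontinuous in $q$.

*Weak closure.* Suppose that $z_i\to z$ weakly in $L^1(A)$ and $\operatorname{dist}(z_i(t),K(t))\to0$ a.e., where each $K(t)$ is compact and convex. Then $z(t)\in K(t)$ a.e., by Mazur's lemma.

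**A. Reduction to finitely many cells.** Enumerate as $B_1,B_2,\dots$ the balls of $\mathbb R^m$ with rational center and positive rational radius. For an integer $N\ge1/\epsilon$, let $Q_N(t)$ be the union of those $B_l$, $l\le N$, with the following property: for every $u\in B_l$, the map $f(t,\cdot,u)$ is Lipschitz of rank $N$ on $B(x_*(t),1/N)$ and sends that ball into $B(x_*'(t),\min\{R(t),N\})$.

This property can be tested on a countable dense set, so $Q_N$ takes finitely many values, each on a measurable set. The sets $Q_N(t)$ increase with $N$. For almost every $t$,

$$\{u:|f(t,x_*(t),u)-x_*'(t)|<R(t)\}\subset\bigcup_N\operatorname{int}Q_N(t).\tag{1}$$

Hence the sets $G_N=\{t:u_*(t)\in\operatorname{int}Q_N(t)\}$ increase to a set of full measure. Put $U_N(t)=U(t)\cap Q_N(t)$ on $G_N$, and $U_N(t)=\{u_*(t)\}$ elsewhere.

A *cell* is a set of positive measure of the form $\{t\in T\cap G_N:Q_N(t)=Q\}$, where $T$ is one of the first $N$ pieces. Call the cells $C_1,\dots,C_r$, and let $C_0$ be the rest of $[a,b]$. On $C_j$, $j\ge1$, the function $f$ equals a locally Lipschitz function $g_j$, and $U_N(t)$ is a fixed compact set $W_j$.

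**Claim.** *For each $N$ there are $\lambda\ge0$ and an arc $p$, with $\lambda+\|p\|_\infty=1$ and $|p'|\le2k|p|$ a.e., that satisfy* [T] *with $\lambda_0=\lambda$,* [W] *relative to $U_N(t)$,* [E] *a.e. on $G_N$, and* [ER] *a.e. on the cells.*

Steps B to F prove the claim, with $N$ fixed. Define balls $Y(t)$ and a summable function $\kappa$ as follows.

- On $C_0$, let $Y(t)=B(x_*(t),1/N)$. Take $\kappa(t)=N$ if $t\in G_N$, and $\kappa(t)=k(t)$ otherwise.
- On $C_j$, let $Y(t)=Y_0:=B(0,\|x_*\|_\infty+1)$. Take $\kappa(t)=\kappa_j\ge1$, a Lipschitz rank of $g_j$ on $[a,b]\times Y_0\times W_j$.

Set $\tilde f(t,x,u)=f(t,\operatorname{proj}_{Y(t)}x,u)$. For $u\in U_N(t)$, this function is globally Lipschitz in $x$ of rank $\kappa(t)$ and is bounded by a summable function of $t$.

**B. Clocks.** Let $I=[1/2,2]$ and $L=2(b-a)$, and fix a cell $C=C_j$. A *clock* on $C$ is a function $s(t)=\int_{C\cap[a,t]}v(\tau)\,d\tau$, where $v:C\to I$ is measurable. For bounded Borel $\chi$, the change of variables formula gives

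$$\int_{C\cap[a,t]}\chi(s(\tau))v(\tau)\,d\tau=\int_0^{s(t)}\chi(\alpha)\,d\alpha.\tag{2}$$

In particular, $\|\chi\circ s\|_{L^1(C)}\le2\|\chi\|_{L^1(0,L)}$ for every clock. Approximating $w$ by continuous functions, we deduce that, for clocks $s_i,s$,

$$w_i\to w\text{ in }L^1(0,L),\ \ s_i\to s\text{ uniformly}\quad\Longrightarrow\quad w_i\circ s_i\to w\circ s\text{ in }L^1(C).\tag{3}$$

A *program* for $C$ is an element $w=(w^u,w^v)$ of $L^1([0,L];W_j\times I)$. It determines a function $s$ and a pair $\omega=(u,v)$ by

$$\int_0^{s(t)}\frac{d\alpha}{w^v(\alpha)}=\operatorname{meas}(C\cap[a,t]),\qquad \omega=w\circ s\ \text{ on }C.\tag{4}$$

The function $\Theta(s)=\int_0^s d\alpha/w^v(\alpha)$ is bi-Lipschitz, and $(\Theta^{-1})'=w^v\circ\Theta^{-1}$ a.e. Applying (2) to this derivative and to the clock of speed 1 shows that $s$ is the clock of speed $v$. By (4) and (3), the maps $w\mapsto s$ and $w\mapsto\omega$ are continuous, for the uniform and $L^1$ norms respectively.

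Conversely, every measurable $\omega=(u,v):C\to W_j\times I$ comes from a program, which can be prescribed freely on $(s(b),L]$. To see this, take a Borel version of $\omega$ defined on $[a,b]$, let $s$ be the clock of speed $v$, and put $w(\alpha)=\omega(\min s^{-1}(\alpha))$ for $\alpha\le s(b)$. The countably many intervals on which $s$ is constant meet $C$ in a null set. Hence $w\circ s=\omega$ a.e. on $C$, and (2) yields (4).

**C. Ekeland's principle for programs.** Let $X$ consist of the tuples $\theta=(\zeta,u_0,w_1,\dots,w_r)$, where $\zeta\in\mathbb R^n$, $u_0$ is a measurable selection of $U_N$ on $C_0$, and $w_j$ is a program for $C_j$. The diameters of the sets $U_N(t)$ are bounded, so

$$\Delta(\theta,\hat\theta)=|\zeta-\hat\zeta|+\|u_0-\hat u_0\|_{L^1(C_0)}+\sum_j\|w_j-\hat w_j\|_1$$

is a complete metric on $X$.

Each $\theta$ determines a pair $\omega_\theta=(u_\theta,v_\theta)$ on $[a,b]$, where we put $\omega_\theta=(u_0,1)$ on $C_0$. It also determines the solution $x_\theta$ of $x'=\tilde f(t,x,u_\theta)$, $x(a)=\zeta$. By Step B, dominated convergence and Gronwall's lemma, $\theta\mapsto x_\theta$ is continuous into $W^{1,1}$. Choose $\theta_*$ producing $x_*$ and $(u_*,1)$.

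For $\sigma>0$, set

$$\Phi_\sigma(z)=(\ell(z)-\ell(z_*)+\sigma^2)^++d_S(z),\qquad J(\theta)=\Phi_\sigma(x_\theta(a),x_\theta(b)).$$

Then $J\ge0$ and $J(\theta_*)=\sigma^2$. Ekeland's principle gives $\bar\theta$ with $\Delta(\bar\theta,\theta_*)\le\sigma$ and

$$J(\bar\theta)\le J(\theta)+\sigma\Delta(\theta,\bar\theta)\qquad\forall\theta\in X.\tag{5}$$

Bars will denote the objects associated with $\bar\theta$. As $\sigma\to0$, we have $\bar x\to x_*$ in $W^{1,1}$ and $\|\bar\omega-(u_*,1)\|_1\to0$.

For small $\sigma$ we have $\|\bar x-x_*\|_\infty<1/N$, so $\bar x'=f(t,\bar x,\bar u)$. The definition of $Q_N$ and hypothesis (a) then give $|\bar x'-x_*'|\le R$ a.e. If $J(\bar\theta)$ were zero, $(\bar x,\bar u)$ would be admissible with cost at most $\ell(z_*)-\sigma^2$, contradicting local optimality. Therefore

$$J(\bar\theta)>0\quad\text{for all small }\sigma.\tag{6}$$

**D. A decoupled problem.** Fix such a $\sigma$. Mollification gives smooth functions $w^i_j$ on $\mathbb R$, bounded independently of $i$ and $\sigma$, with $w_j^i\to\bar w_j$ in $L^1(0,L)$ as $i\to\infty$. For $s=(s_1,\dots,s_r)$, define

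$$P_i(t,s,\omega)=\begin{cases}|\omega-\bar\omega(t)|,&t\in C_0,\\ \psi^i_j(s_j,\omega):=\big(|\omega-w_j^i(s_j)|^2+i^{-2}\big)^{1/2},&t\in C_j.\end{cases}$$

Let $\Gamma(t)=Y(t)\times U_N(t)\times I$ on the cells, and $\Gamma(t)=Y(t)\times U_N(t)\times\{1\}$ on $C_0$. On these sets, $P_i$ is bounded independently of $i$ and $\sigma$. Consider the system

$$x'=f(t,y,u),\qquad s_j'=1_{C_j}(t)\,v,\qquad s_j(a)=0,$$

with control $c=(y,\omega)=(y,u,v)\in\Gamma(t)$, with $x(a)$ free, and with cost

$$K_i=\Phi_\sigma(x(a),x(b))+\sigma|x(a)-\bar x(a)|+\int_a^b\big\{i\kappa|y-x|^2+|x-\bar x|^2+3\sigma P_i(t,s,\omega)\big\}dt.$$

Given a process of this system, choose $\theta\in X$ with $\zeta=x(a)$, $\omega_\theta=\omega$, and $w_j=\bar w_j$ beyond $s_j(b)$. By (2),

$$\|w_j-\bar w_j\|_1=\int_{C_j}|\omega-\bar w_j(s_j)|\,v\,dt\le2\int_{C_j}P_i\,dt+\|w_j^i-\bar w_j\|_1.$$

Since $|x'-\tilde f(t,x,u)|\le\kappa|y-x|$, Gronwall's lemma gives a constant $M$ such that

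$$J(\theta)-\Phi_\sigma(x(a),x(b))\le M\int_a^b\kappa|y-x|\,dt\le\int_a^b i\kappa|y-x|^2dt+\frac{M^2\|\kappa\|_1}{4i}.$$

Substituting both estimates in (5), we find

$$K_i\ge J(\bar\theta)+\int_a^b\{|x-\bar x|^2+\sigma P_i\}\,dt-\delta_i,\tag{7}$$

where $\delta_i\to0$ is independent of the process.

We now admit relaxed controls: measurable families of probability measures $\mu_t$ on $\Gamma(t)$ with at most $n+r+2$ atoms, against which the dynamics and integrands are averaged. Adjoin the integral cost as a state. The velocity sets are then compact and measurable in $t$, and they are integrably bounded and integrably Lipschitz on bounded sets of states. Three standard facts therefore apply (Vinter, 2000, Chapter 2):

- by Carathéodory's theorem and measurable selection, relaxed controls generate all trajectories of the convexified inclusion;
- a bounded sequence of such trajectories has a subsequence converging uniformly to another one;
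- each of them is a uniform limit of ordinary trajectories with the same initial point.

The last fact, applied with the integral in (7) as a further state, extends (7) to relaxed processes. The first two, together with $K_i\ge\sigma|x(a)-\bar x(a)|$, give a relaxed minimizer $(x^i,s^i,\mu^i)$.

The control $(\bar x,\bar\omega)$, with initial state $\bar x(a)$, has cost tending to $J(\bar\theta)$ as $i\to\infty$. Hence (7) yields

$$\int_a^b|x^i-\bar x|^2dt\to0,\qquad\int_a^b\!\!\int P_i(t,s^i,\omega)\,d\mu^i_t\,dt\to0.\tag{8}$$

By equicontinuity, $x^i\to\bar x$ uniformly.

Each $s^i_j$ is a clock, and (8) and (2) show that $(s_j^i)'-\bar w_j^v(s^i_j)\to0$ in $L^1(C_j)$. Consequently,

$$\int_0^{s_j^i(t)}\frac{d\alpha}{\bar w_j^v(\alpha)}=\int_{C_j\cap[a,t]}\frac{(s^i_j)'}{\bar w^v_j(s^i_j)}\,d\tau\longrightarrow\operatorname{meas}(C_j\cap[a,t])$$

uniformly in $t$. By (4), $s_j^i\to\bar s_j$ uniformly. Now (3) and (8) give $\iint|\omega-\bar\omega|\,d\mu_t^i\,dt\to0$.

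Let $\sigma$ run through a sequence tending to 0. For each $\sigma$, choose $i=i(\sigma)\ge1/\sigma$ sufficiently large, and denote the minimizer by $(x_\sigma,s_\sigma,\mu^\sigma)$. Using (6) and passing to a subsequence, we can arrange that

$$\|x_\sigma-\bar x\|_\infty\le\sigma,\qquad\Phi_\sigma(x_\sigma(a),x_\sigma(b))>0,\tag{9}$$

$$\int\big(|u-u_*(t)|+|v-1|\big)\,d\mu^\sigma_t\to0\quad\text{for a.e. }t.\tag{10}$$

In particular, $x_\sigma\to x_*$ uniformly.

**E. The Euler, Weierstrass and transversality conditions.** Apply Theorem 1 to the relaxed problem, with the atoms and their weights as the control. The right endpoint is free, so the multiplier is normal, and the dynamics and integrand are smooth in the state. Writing $\xi=2i\kappa(t)(x_\sigma(t)-y)$, we obtain arcs $p_\sigma$ and $\pi_{\sigma,j}$ with

$$p_\sigma'=\int\xi\,d\mu_t^\sigma+2(x_\sigma-\bar x),\qquad\pi_{\sigma,j}'=3\sigma1_{C_j}\int\partial_s\psi^i_j\,d\mu^\sigma_t,\tag{11}$$

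$$(p_\sigma(a),-p_\sigma(b))\in\partial_L\Phi_\sigma(x_\sigma(a),x_\sigma(b))+B(0,\sigma).\tag{12}$$

Moreover, for almost every $t$, each atom of positive weight maximizes over $\Gamma(t)$ the function

$$\langle p_\sigma,f(t,y,u)\rangle+\sum_j1_{C_j}\pi_{\sigma,j}\,v-i\kappa|y-x_\sigma|^2-3\sigma P_i(t,s_\sigma,\omega).\tag{13}$$

For small $\sigma$, the point $x_\sigma(t)$ lies in $Y(t)$. Comparing a maximizer $(y,u,v)$ with $(x_\sigma(t),u,v)$ gives

$$|y-x_\sigma(t)|\le|p_\sigma(t)|/i,\qquad|\xi|\le2\kappa(t)|p_\sigma(t)|.\tag{14}$$

The $\Phi_\sigma$ have a common Lipschitz rank. By (11), (12), (14) and Gronwall's lemma, the $p_\sigma$ are uniformly bounded and their derivatives have a common summable bound. Along a subsequence, $p_\sigma\to p$ uniformly and $p_\sigma'\to p'$ weakly in $L^1$, with $|p'|\le2\kappa|p|$. By (14), the point $y$ is interior to $Y(t)$ when $\sigma$ is small.

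By the sum and maximum rules, each element of $\partial_L\Phi_\sigma(z)$ lies in $\lambda\partial_L\ell(z)+\gamma$ for some $\lambda\in[0,1]$ and $\gamma\in\partial_Ld_S(z)$. We can take $\lambda=1$ if the first term of $\Phi_\sigma(z)$ is positive, and we have $|\gamma|=1$ if the second is. Thus (9) and (12) give, in the limit,

$$(p(a),-p(b))\in\lambda\partial_L\ell(z_*)+\gamma,\qquad\gamma\in\partial_Ld_S(z_*)\subset N_S^L(z_*),\qquad\max\{\lambda,|\gamma|\}=1.$$

So [T] holds and $(\lambda,p)\neq0$.

By (10) and (14), for almost every $t$ there are maximizers $(y,u,v)$ of (13) that tend to $(x_*(t),u_*(t),1)$. Compare them with $(x_\sigma(t),\hat u,v)$, where $\hat u\in U_N(t)$, and let $\sigma\to0$. This proves [W] relative to $U_N(t)$.

Next let $t\in G_N$. If a maximizer has $u\in\operatorname{int}Q_N(t)$, then $U_N(t)$ and $U(t)$ coincide near $u$. Since $P_i$ is Lipschitz of rank 1 in $u$, it follows that

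$$(\xi,\nu)\in\partial_L\{\langle-p_\sigma(t),f(t,\cdot,\cdot)\rangle+I_{U(t)}\}(y,u)\quad\text{for some }|\nu|\le3\sigma.\tag{15}$$

For fixed $t$, every subsequence has a further subsequence along which the weights and the corresponding vectors $\xi$ converge. By (10) and (14), an atom with positive limiting weight satisfies $(y,u)\to(x_*(t),u_*(t))$. By (15) and stability, its limiting $\xi$ lies in $E(t,p(t))$. In view of (11) and (9),

$$\operatorname{dist}\big(p_\sigma'(t),\operatorname{co}E(t,p(t))\big)\to0\quad\text{a.e. on }G_N.$$

Weak closure gives [E] on $G_N$, and hence $|p'|\le k|p|$ there. Since $\kappa=k$ off $G_N$, we have $|p'|\le2k|p|$ a.e. on $[a,b]$.

**F. The Erdmann condition on a cell.** Fix $C=C_j$. Until (18) we omit the indices $\sigma,i,j$ from $x,p,s,\pi,\mu,\psi,g$. For **every** $t\in[a,b]$ and $c=(y,u,v)\in Y_0\times W_j\times I$, put

$$\mathcal H(t,c)=\langle p(t),g(t,y,u)\rangle+\pi(t)v-i\kappa_j|y-x(t)|^2-3\sigma\psi(s(t),u,v),$$

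and let $e_\sigma(t)=\max_c\mathcal H(t,c)$. The derivatives of the arcs $\mathcal H(\cdot,c)$ have a summable bound independent of $c$, so $e_\sigma$ is an arc.

Take $t\in(a,b)$ at which $e_\sigma,x,p,s,\pi$ are differentiable, and let $c$ be any maximizer. Set $\xi=2i\kappa_j(x(t)-y)$. As in (14), $|\xi|\le2\kappa_j|p(t)|$. Define $\nu=-3\sigma\nabla_u\psi$ and

$$\beta=-e_\sigma'+\langle p',g(t,y,u)\rangle+\pi'v-\langle\xi,x'\rangle-3\sigma(\partial_s\psi)\,s'.\tag{16}$$

The inequality $\mathcal H(\tau,\hat y,\hat u,v)\le e_\sigma(\tau)$ is an equality at $(t,y,u)$. Expanding every term except $g$ to first order, we obtain, for $(\hat y,\hat u)\in Y_0\times W_j$,

$$\begin{aligned}\langle-p(t),g(\tau,\hat y,\hat u)-g(t,y,u)\rangle\ge{}&\beta(\tau-t)+\langle\xi,\hat y-y\rangle+\langle\nu,\hat u-u\rangle\\&-o(|\tau-t|+|\hat y-y|+|\hat u-u|).\end{aligned}\tag{17}$$

Taking $(\hat y,\hat u)=(y,u)$ shows that $|\beta|\le\kappa_j|p(t)|$.

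Almost everywhere off $C$, the clock is stopped: $s'=\pi'=0$. Hence (16) gives

$$|e_\sigma'|\le\kappa_j|p|+|p'|\max|g|+2\kappa_j|p||x'|,$$

where the maximum is over $[a,b]\times Y_0\times W_j$.

Almost everywhere on $C$, the atoms of $\mu_t$ maximize $\mathcal H(t,\cdot)$, so we may average (16) against $\mu_t$. We have $\int g\,d\mu_t=x'$ and $\int v\,d\mu_t=s'$. By (11), the two clock terms cancel, and

$$-e_\sigma'=\int\beta\,d\mu_t-2\langle x-\bar x,x'\rangle\quad\text{a.e. on }C.\tag{18}$$

Thus the derivatives $e_\sigma'$ have a summable bound on $[a,b]$ that is independent of $\sigma$.

For almost every $t\in C$, take maximizers tending to $(x_*(t),u_*(t),1)$. Their component $v$ is eventually interior to $I$, so $|\pi_{\sigma,j}(t)|\le3\sigma$. Also, by (14), $i\kappa_j|y-x_\sigma|^2\le\kappa_j|p_\sigma|^2/i\to0$. It follows that $e_\sigma(t)\to h(t)$, where $h$ is formed with the limit costate $p$.

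Since $C$ has positive measure, the $e_\sigma$ are therefore uniformly bounded. A subsequence converges uniformly to an arc $e$, with $e_\sigma'\to e'$ weakly in $L^1$. We have $e=h$, and so $e'=h'_{ap}$, almost everywhere on $C$.

Finally, if $t\in C$ and $u\in\operatorname{int}Q_N(t)$, then (17) says that $(\beta,\xi,\nu)$ is a Fréchet subgradient of $\langle-p_\sigma(t),g\rangle+I_V$ at $(t,y,u)$. Here $V$ is the control set of the piece containing $C$. The same $\xi$ satisfies (15). The argument following (15), applied to the pairs $(\beta,\xi)$ and to (11) and (18), gives

$$\operatorname{dist}\big((-e_\sigma'(t),p_\sigma'(t)),\operatorname{co}D(t,p(t))\big)\to0\quad\text{a.e. on }C.$$

Weak closure yields [ER] on $C$. All the conditions are positively homogeneous in $(\lambda,p)$, so we may normalize. The claim is proved.

**G. Passage to the limit.** Let $(\lambda_N,p_N)$ be given by the claim, and let $h_N=\langle p_N,x_*'\rangle$. Along a subsequence, $\lambda_N\to\lambda$, $p_N\to p$ uniformly, and $p_N'\to p'$ weakly in $L^1$. The limit satisfies [T], $\lambda+\|p\|_\infty=1$ and $|p'|\le2k|p|$. Gronwall's lemma then gives [NT].

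By the claim and (1), the following hold for almost every $t$:

(i) For all large $N$, the arc $p_N$ satisfies [E] at $t$, and also [ER] if $t$ lies in a piece.

(ii) On each compact subset of $\{u\in U(t):|f(t,x_*(t),u)-x_*'(t)|<R(t)\}$, the arc $p_N$ satisfies the Weierstrass inequality at $t$ for all large $N$.

Condition $[W_R]$ follows from (ii). Condition [E] follows from (i), stability and weak closure.

To obtain [ER], fix a piece $(T,g,V)$, a ball $B_l$ meeting $V$, and an integer $N_0$. Define

$$e_N(t)=\max\{\langle p_N(t),g(t,x_*(t),u)\rangle:u\in V\cap B_l\},\qquad t\in[a,b].$$

These are arcs whose derivatives are bounded by a fixed multiple of $1+k+|x_*'|$. They converge uniformly to the corresponding arc $e$ formed with $p$, so $e_N'\to e'$ weakly in $L^1$.

Let $A$ be the measurable set of those $t\in T$ for which $h_N(t)=e_N(t)$ for all $N\ge N_0$. On $A$ we have $h=e$. Hence $(h_N)'_{ap}=e_N'$ for $N\ge N_0$, and $h'_{ap}=e'$, almost everywhere on $A$. By (i), stability and weak closure, [ER] holds a.e. on $A$. By (ii), the countably many sets $A$ obtained by varying $l$ and $N_0$ cover almost all of $T$. Dividing by $\lambda$ if it is positive completes the proof for a fixed radius.

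For radii $R_i\to+\infty$, take normalized multipliers $(\lambda_i,p_i)$ for each $R_i$. The set $E$ does not depend on the radius, so $|p_i'|\le k|p_i|$ with the function $k$ belonging to $R_1$. This sequence satisfies (i), and it satisfies (ii) with $R\equiv+\infty$. The argument just given yields all the conclusions, with [W]. ∎

## 3. Two examples

The first example shows that [ER] gives new information, and that the approximate derivative is needed.

Let $A\subset\mathbb R$ be a Borel set such that both $A$ and its complement meet every interval in positive measure. Put $\gamma(x)=\int_0^x(2\cdot1_A-1)$, a well-known construction usually credited to Rockafellar. This Lipschitz function is monotone on no interval. Its local minimizers are therefore dense, and $0\in\partial_L\gamma(x)$ for every $x$.

For $c\in\{0,1\}$, we minimize $y(1)$ subject to

$$x'=u\in\mathbb R,\qquad y'=c\gamma(x)+\Psi(u),\qquad \Psi(u)=\min\{(u-1)^2,\ 1+(u-5)^2\},$$

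and $x(0)=y(0)=0$. Let $u_*=1$ on $A$ and $u_*=5$ off $A$, and prescribe $x(1)=\int_0^1u_*\,dt$. Take a constant radius $R\le1$. The hypotheses on $f$ in Theorems 2 and 3 hold.

If $(p,q)$ is a costate, then $q\equiv-\lambda_0$, and $[W_R]$ forces $p=\lambda_0\Psi'(u_*)=0$. The only candidate is therefore $\lambda_0=1$, $(p,q)=(0,-1)$. It does satisfy [NT], [T], $[W_R]$, [A], [E] and [EA]. Its Hamiltonian is

$$h=-c\gamma(x_*)-\Psi(u_*).$$

When $c=0$, the process is a local minimum of radius $R$, because $\Psi(u)\ge\Psi(u_*(t))$ whenever $|u-u_*(t)|\le1$. Here $h=0$ on $A$ and $h=-1$ off $A$. So $h'_{ap}=0$ a.e., although there is no interval on which $h$ agrees a.e. with a continuous function.

When $c=1$, we have $|h'_{ap}|=u_*\ge1$ a.e., since $x_*$ is bi-Lipschitz. Theorem 3 shows that the process is not a local minimum of any constant radius. The conditions [NT], [T], $[W_R]$, [A] and [EA] do not detect this, even when imposed together.

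### The two adjoint equations cannot be combined

**Proposition 1.** *There is an autonomous problem (P), with $f$ and $\ell$ piecewise linear and globally Lipschitz, with $U$ an orthant and with free right endpoint, which has a global minimizer at which no $(\lambda_0,p)$ satisfies* [NT], [T], [A] *and* [EA].

*Proof.* We first construct the cost. For $x\in\mathbb R$ and $z\in\mathbb R^2$, let

$$\phi_1=60x-28|z|_\infty,\quad\phi_2=-3x-6|z|_\infty,\quad\phi_3=3x-4|z|_1,\quad\phi_4=-60x-28|z|_1,$$

and $\phi=\max\{\phi_1,\min\{\phi_2,\phi_3\},\phi_4\}$. Then $\phi(x,0)=60|x|$. We claim that each $(\alpha,\mu)\in\partial_L\phi(0,0)$ satisfies one of

$$\mu_1\mu_2=0,\qquad6\le|\mu|_\infty\le28,\qquad\alpha\ge-3,\tag{19}$$

$$|\mu_1|=|\mu_2|,\qquad4\le|\mu|_\infty\le28,\qquad\alpha\le3.\tag{20}$$

These conditions are closed, so it suffices to check them for Fréchet subgradients at arbitrary points. There are none where $z=0$, since $\phi(x,z)\le\phi(x,0)-4|z|_\infty$.

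For $z\ne0$, the functions $\phi_2$ and $\phi_3$ agree at $x_0=(4|z|_1-6|z|_\infty)/6$, and $|x_0|\le|z|_\infty/3$. At that point,

$$\phi_1-\phi_2=63x_0-22|z|_\infty<0,\qquad\phi_4-\phi_3=-63x_0-24|z|_1<0.$$

So $\phi(\cdot,z)$ has a concave corner at $x_0$, and there is no Fréchet subgradient there.

Comparing slopes in $x$, we find $\phi=\max\{\phi_1,\phi_2\}$ where $x>x_0$. In this region $\phi$ has a concave corner in $z$ wherever $|z|_\infty$ is not differentiable. At the other points it is locally the maximum of two linear functions, and its subgradients satisfy (19). In the same way, $\phi=\max\{\phi_3,\phi_4\}$ where $x<x_0$, which gives (20). The claim is proved.

The problem has state $(x,r,w,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^4\times\mathbb R^2\times\mathbb R$ and control $(u_0,\dots,u_5)\in\mathbb R_+^6$. Let $\Pi$ denote projection onto $[-u_0^+,u_0^+]$, and take

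$$d_1=(1,0),\quad d_2=(0,1),\quad d_3=(1,1),\quad d_4=(1,-1),\qquad(c_1,c_2,c_3,c_4)=(-4,-4,3,3).$$

The dynamics on $[0,1]$ are

$$x'=0,\qquad r'=0,\qquad w_j'=c_j\Pi(r),\qquad z'=\sum_{j=1}^4(|w_j-u_j|-u_j)\,d_j,$$

$$y'=180(|x|-u_0)^+-60|\Pi(x)+\Pi(r)|+120\sum_{j=1}^4(-w_j-u_5)^+.$$

The value $x(0)$ is free, the other states start at 0, and the cost is $y(1)+\phi(x(1),z(1))$.

In every admissible process, $r$, $w$ and $z$ vanish identically, and $y'\ge-60|x|$. The cost is thus nonnegative, and the process with zero state and zero control is a global minimizer.

Suppose that $(\lambda_0,p)$ satisfies the four conditions at this process. Since the right endpoint is free, $\lambda_0=1$. For some $(\alpha,\mu)\in\partial_L\phi(0,0)$ we have

$$p_y\equiv-1,\qquad p_z\equiv-\mu,\qquad p_w(1)=0,\qquad p_x(0)=0,\qquad p_x(1)=-\alpha.$$

Put $m_j=\langle\mu,d_j\rangle$, so that $|m_j|\le56$, and put $q(t)=-\sum_jc_jp_{w_j}(t)$. Then $-H=F+G$, where

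$$F(x,r,u_0)=180(|x|-u_0)^+-60|\Pi(x)+\Pi(r)|+q\,\Pi(r),$$

$$G(w,u_1,\dots,u_5)=\sum_j\big\{m_j(|w_j-u_j|-u_j)+120(-w_j-u_5)^+\big\}.$$

Condition [EA] says that $(p',\eta)\in\partial_C(F+G)(0)$ for some $\eta\in\mathbb R^6_+$. The functions $F$ and $G$ involve different variables, so we can treat them separately.

For $G$, the sum rule gives $\theta_j,\vartheta_j\in[0,1]$ with

$$p_{w_j}'=(2\theta_j-1)m_j-120\vartheta_j,\qquad\eta_j=-2\theta_jm_j\ge0,\qquad\eta_5=-120\sum_j\vartheta_j\ge0.$$

Thus every $\vartheta_j$ is zero. If $m_j>0$, then $\theta_j=0$ and $p_{w_j}'=-m_j$. If $m_j\le0$, then $p_{w_j}'\ge m_j$, while [A] gives $p_{w_j}'\in[-m_j-120,\,m_j]$. In both cases $p_{w_j}'=-|m_j|$. Consequently,

$$q(t)=(1-t)\big(4|\mu|_1-6|\mu|_\infty\big),\tag{21}$$

and (19) and (20) show that $|q|\le56$.

Now consider $F$. Almost everywhere in the region $u_0<|x|$, we have $\partial F/\partial u_0\le-180+120+|q|<0$. In the region $|x|<u_0<|r|$, we have $\partial F/\partial u_0\le-60+|q|<0$. In the region $u_0>\max\{|x|,|r|\}$, we have $F=-60|x+r|+qr$, so that

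$$\partial F/\partial u_0=0,\qquad\partial F/\partial r-\partial F/\partial x=q.$$

The set $\partial_CF(0)$ is the convex hull of the finitely many gradients occurring in these regions. Since $\eta_0\ge0$, only those from the last region can contribute, and therefore $p_r'-p_x'=q$.

When $u_0=0$, the function $F$ is independent of $r$, so [A] gives $p_r'=0$. By (21),

$$\alpha=-p_x(1)=\int_0^1q\,dt=2|\mu|_1-3|\mu|_\infty.$$

In case (19) this gives $\alpha=-|\mu|_\infty\le-6$, and in case (20) it gives $\alpha=|\mu|_\infty\ge4$. Each is a contradiction. ∎

The proof does not use the Weierstrass condition. It does use the limiting subdifferential in [T], and it makes no assertion about the weaker transversality condition written with $\partial_C\ell$.
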